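# The Collision Dimension Characterizes When Fairness Generalizes, for Every $f$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness-aware learner uses a sample to choose a hypothesis whose output depends little on a sensitive attribute. We determine the hypothesis classes for which the dependency on that sample bounds the dependency on unseen data, up to a vanishing additive error. The attribute and the output may take arbitrarily many values. With bounded probability ratios, the answer is the same for every $f$-divergence: the class must have finite *collision dimension* $d$, the VC dimension of the relations $f(x)=f(x')$.

If $d$ is finite, the error is $O(\sqrt{d\ln n/n})$, whatever the sizes of the two alphabets. Conversely, on every class whose dimension exceeds a constant, every algorithm suffers regret $\Omega(\min\{1,\sqrt{d/n}\})$, even if it knows the risk exactly. Unlike in classical VC theory, the logarithm in the upper bound cannot be removed. We also show that an infinite dimension has only two possible causes.

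## 1 Introduction

Fairness-aware learning seeks a useful hypothesis $f$ whose output $f(X)$ is nearly independent of a sensitive *viewpoint* $V$ [4, 11, 21]. The learner can only measure the *empirical dependency*, on its sample. The people affected by $f$ care about the *generalization dependency*, under the underlying distribution.

Fukuchi and Sakuma [7] measure dependency by an arbitrary $f$-divergence. They bound the generalization dependency by empirical quantities plus $O(\sqrt{1/n})$. Their bound is one-sided, and it pays nothing for the complexity of the functions used to detect dependency. It is proved for a hypothesis fixed before the sample is drawn, but it is then applied to the learned hypothesis. This leaves open the question that motivates it: *for which hypothesis classes does empirical fairness carry over to unseen data?*

For binary outputs and two groups, finite VC dimension is sufficient [1, 19]. The general case is different. Suppose that an employer learns to sort applicants into many profiles. Renaming the profiles changes the classification error, but it does not change what a profile reveals about race or gender. Also, a very fine sorting looks unfair on the sample even when it is fair. The empirical dependency then fails to converge, yet it may still be a safe upper bound. So neither the dimensions of multiclass learning nor two-sided uniform convergence answer the question.

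**Our contributions.** We answer the question with one combinatorial parameter, the collision dimension $d$.

First, we bound the generalization dependency of all hypotheses simultaneously by the empirical dependency plus $O(\sqrt{d\ln n/n})$. The numbers of viewpoints and outputs do not appear (Theorem 1).

Second, and mainly, we prove a converse for every class, every divergence and every algorithm (Theorem 2). Data splitting and better dependency estimators therefore cannot make a class of infinite dimension learnable. It follows that all $f$-divergences have the same learnable classes, and that for large $d$ their sample complexities agree up to a logarithm and constants.

Third, we show that this logarithm is necessary in the worst case (Theorem 3), and that every class of infinite dimension contains one of two explicit structures (Proposition 1).

## 2 Related Works

Woodworth et al. [19] and Agarwal et al. [1] bound fairness violations of binary classifiers through VC dimension or Rademacher complexity. Cotter et al. [5] improve the generalization of constraints by enforcing them on a second sample. Zamani et al. [20] give information-theoretic bounds for adaptive learners; their certificate for mutual information grows with the product of the two alphabet sizes. Gitiaux and Rangwala [8] and Jovanović et al. [10] certify representations by smoothing them or restricting them to finitely many cells. These works do not characterize the hypothesis classes on which fairness generalizes.

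Our upper bound combines known techniques. Convexity and bounded differences control plug-in estimates on unbounded alphabets [2]. Counting the partitions induced on a sample goes back to Lugosi and Nobel [15], and was applied to mutual information by Silva and Narayanan [17]. Those consistency results also restrict the number of cells, which a one-sided bound does not require.

The VC dimension of clusterings, viewed as binary functions of pairs, appears in supervised clustering [12]. Livni and Mansour [14] show that a different parameter, the graph VC dimension, governs the uniform convergence of edge densities. For partitions, their parameter detects the first of our two structures but not the second. To our knowledge, the necessity of finite collision dimension for fairness, the lower bounds, and the structure result are new.

## 3 Problem Formulation

Let $\mathcal V$, $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, with $|\mathcal V|\ge2$. Let $\mathcal F$ be a class of measurable functions $f:\mathcal X\to\mathcal Y$. We assume that it is countable, or otherwise that the suprema below are measurable. The sets $f^{-1}(y)$ are the *cells* of $f$.

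The learner receives $n$ iid copies of $(V,X)$. The joint law is arbitrary, so the upper bounds also cover inputs that contain the viewpoint.

### 3.1 Dependency Measures

Let $P_f$ be the law of $(V,f(X))$, and let $Q_f$ be the product of its marginals. For a convex $\phi$ on $(0,\infty)$ with $\phi(1)=0$, the dependency of $f$ is
$$D_\phi(f)=\int\phi\Big(\frac{dQ_f}{dP_f}\Big)\,dP_f .$$
As usual, any part of $Q_f$ singular to $P_f$ contributes its mass times $\phi'(\infty)$. Adding a multiple of $u-1$ to $\phi$ changes nothing, so we take $\phi\ge0$.

The empirical dependency $D_{\phi,n}(f)$ is the same quantity for the empirical distribution. We write $\bar D_{\phi,n}(f)=\mathbb E D_{\phi,n}(f)$.

We call $\phi$ *admissible* if it is not affine on any neighborhood of $1$, has $\phi'(\infty)<\infty$, and grows at most polynomially in $1/u$ as $u\to0$. The four divergences considered in [7] are admissible:

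- total variation, $|u-1|$;
- Hellinger, $(\sqrt u-1)^2$;
- KL, $u-1-\ln u$, which gives the mutual information;
- $\chi^2$, $(u-1)^2/u$.

As in [7], we fix bounds on the probability ratio. Take $0<c_\ell\le1/2$ and $3\le c_u<\infty$. Let $\mathcal P$ contain the distributions for which $c_\ell P_f\le Q_f\le c_uP_f$ for all $f\in\mathcal F$.

On $\mathcal P$, extending $\phi$ linearly outside $[c_\ell,c_u]$ leaves $D_\phi$ unchanged. Thus every $f$-divergence that vanishes only under independence has an admissible version. The extent to which fairness can overfit is
$$\mathrm{Gap}_n(\mathcal F)=\sup_{P\in\mathcal P}\ \mathbb E\sup_{f\in\mathcal F}\big(D_\phi(f)-D_{\phi,n}(f)\big).$$

### 3.2 Fairness-Aware Learning

The learner trades dependency against a bounded risk $R:\mathcal F\to\mathbb R$. To isolate the difficulty of fairness, we give it $R$ exactly. An algorithm maps the sample to some $\hat f\in\mathcal F$, possibly at random. The minimax regret is
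$$\mathrm{Reg}_n(\mathcal F)=\sup_R\ \inf_{\hat f}\ \sup_{P\in\mathcal P}\Big\{\mathbb E\big[R(\hat f)+D_\phi(\hat f)\big]-\inf_{f\in\mathcal F}\big[R(f)+\bar D_{\phi,n}(f)\big]\Big\}.$$

The learner is charged its true dependency, while the comparator is charged its expected empirical dependency. Such an allowance is needed on unbounded alphabets, even for the class consisting of a constant and the identity. Indeed, assigning random biases $\mathbb E[V\mid x]=\pm1/2$ to $N\gg n^2$ equally likely points is indistinguishable from independence. For fixed finite alphabets, the allowance vanishes as $n\to\infty$.

Minimizing $R+D_{\phi,n}$ gives
$$\mathrm{Reg}_n(\mathcal F)\le\mathrm{Gap}_n(\mathcal F).\tag{1}$$
It therefore suffices to bound the gap from above and the regret from below.

## 4 Dependency Estimation for Learned Hypotheses

### 4.1 The Collision Dimension

We say that $f$ *merges* a pair $\{x,x'\}$ of distinct points if $f(x)=f(x')$. Otherwise it *separates* the pair.

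**Definition 1.** A set $E$ of pairs is *shattered* if, for every $E'\subseteq E$, some $f\in\mathcal F$ merges the pairs in $E'$ and separates those in $E\setminus E'$. The *collision dimension* $d$ of $\mathcal F$ is the supremum of the sizes of shattered sets.

For binary outputs and VC dimension $d_0$, we have $d_0-1\le d=O(d_0)$. For $c$ outputs and Natarajan dimension $d_N$, the generalized Sauer lemma [9] gives $d=O(d_N\ln c)$. The hash codes $x\mapsto\operatorname{sign}(Wx)\in\{\pm1\}^b$ on $\mathbb R^p$ have $d=O(pb\ln(2b))$, although they may have $2^b$ cells.

With unbounded outputs, $d$ is incomparable with the Natarajan dimension. Injective maps have $d=0$ and can have infinite Natarajan dimension. In the other direction, give each hypothesis private labels by replacing $f(x)$ with $(f,f(x))$, a device similar to one in [6]. The 0–1 loss class then has VC dimension at most one, while $d$ and all dependencies are unchanged.

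Two structures force $d$ to be large.

- A *free cell* of size $k$ is a shattered set of pairs $\{x_0,x_1\},\dots,\{x_0,x_k\}$.
- A *free matching* of size $k$ consists of $k$ disjoint pairs with the following property. For every subset of the pairs, some hypothesis merges that subset and merges no other two of the $2k$ points.

**Proposition 1.** *The collision dimension is infinite if and only if $\mathcal F$ has arbitrarily large free cells or arbitrarily large free matchings.*

For example, the partitions of the line into intervals have free cells of size at most two, but arbitrarily large free matchings. All proofs are in Appendix A.

### 4.2 Analysis of Estimation Error

Let $\nu=\phi''$, viewed as a measure on $(0,\infty)$. Every $f$-divergence is a mixture of elementary ones [13]:
$$D_\phi(f)=\int H_\gamma(f)\,d\nu(\gamma),\qquad H_\gamma(f)=\min\{1,\gamma\}-\int\min\{dQ_f,\gamma\,dP_f\}\ \ge0 .$$
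For an interval $J$, put
$$D^J(f)=\int_JH_\gamma(f)\,d\nu(\gamma),\qquad \kappa=\int_J(1+\gamma)\,d\nu(\gamma).$$
Let $\Pi$ be the largest number of partitions that $\mathcal F$ induces on $2n$ points.

**Theorem 1.** *We have $\ln\Pi\le d\ln(2n^2)$. For every distribution and every $t>0$, with probability at least $1-e^{-t}$, all $f\in\mathcal F$ satisfy*
$$D^J(f)\le D_{\phi,n}(f)+\kappa\left(\sqrt{\frac{32\ln\Pi}{n}}+\frac1n+\sqrt{\frac{8t}{n}}\right).$$
*The expectation of $\sup_f(D^J(f)-D_{\phi,n}(f))$ obeys the same bound without the term in $t$.*

On $\mathcal P$, the choice $J=[c_\ell,c_u]$ gives $D^J=D_\phi$. Hence $\mathrm{Gap}_n=O(\sqrt{d\ln n/n})$ for $d\ge1$.

The ratio bounds are often unnecessary. For total variation, take $J=\{1\}$ and $\kappa=4$. In general,
$$D_\phi-D^J\le\int_{J^c}\min\{1,\gamma\}\,d\nu(\gamma).$$
This vanishes as $J$ grows whenever $\phi(0)+\phi'(\infty)<\infty$, as for the Hellinger distance.

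## 5 Fairness-Aware Learning with the Empirical Dependency

Theorem 1 applies to any hypothesis chosen from the sample. In particular, it covers the constrained formulation
$$f_n\in\arg\min\{R_n(f):\ f\in\mathcal F,\ D_{\phi,n}(f)\le\eta\},$$
where $R_n$ is an empirical risk.

**Corollary 1.** *Let $P\in\mathcal P$, and let $\phi$ be extended linearly outside $J=[c_\ell,c_u]$. Fix $f^\circ\in\mathcal F$ with $\bar D_{\phi,n}(f^\circ)\le\eta-\kappa\sqrt{8t/n}$. With probability at least $1-2e^{-t}$,*
$$D_\phi(f_n)\le\eta+\kappa\left(\sqrt{\frac{32d\ln(2n^2)}{n}}+\frac1n+\sqrt{\frac{8t}{n}}\right)$$
*and $R(f_n)\le R(f^\circ)+2\sup_f|R(f)-R_n(f)|$.*

The fairness guarantee thus depends on the collision dimension, and the risk guarantee depends on the loss class. By Section 4.1, neither complexity controls the other.

## 6 Lower Bounds on the Generalization Error

The next two theorems use only a binary viewpoint. Their constants depend only on $\phi$.

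**Theorem 2.** *For every admissible $\phi$ there are $c>0$ and $d_0$ such that the following holds. If $\mathcal F$ has collision dimension $d\in[d_0,\infty]$ and $n\ge d_0$, then*
$$\mathrm{Reg}_n(\mathcal F)\ge c\min\Big\{1,\sqrt{d/n}\Big\}.$$

The difficulty is that shattering controls only $d$ pairs. All other collisions are arbitrary, and they can average away the dependency in a distribution designed in advance.

We instead draw a hypothesis at random and plant a faint signal in its own cells. The signal gives different cells different slopes of the dependency, but reveals little about which hypothesis was drawn. We then choose the risk so that low regret requires estimating these slopes. Estimating them would reveal which pairs are merged, and the sample carries too little information for that.

Theorem 2 is tight for a class consisting of one free matching, since then $\Pi\le2^d$ in Theorem 1. In VC theory the logarithm can always be removed [18]. Here it cannot.

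**Theorem 3.** *For every $d\ge8$ there is a class $\mathcal F_d$ of collision dimension at most $d$ with the following property. For every admissible $\phi$ there are $c>0$ and $n_0$, independent of $d$, such that for all $n\ge n_0$,*
$$\mathrm{Reg}_n(\mathcal F_d)\ge c\min\Big\{1,\sqrt{d\ln n/n}\Big\}.$$

For small $\varepsilon$ and large $d$, the sample size needed for regret $\varepsilon$ therefore lies between $d/\varepsilon^2$ and $(d/\varepsilon^2)\ln(d/\varepsilon)$, up to constants. Both orders occur.

Combining (1), Proposition 1 and Theorems 1 and 2 gives the characterization.

**Corollary 2.** *For every admissible $\phi$ and every class $\mathcal F$, the following are equivalent.*

1. *The collision dimension is finite.*
2. *Free cells and free matchings have bounded size.*
3. *Empirical fairness generalizes: $\mathrm{Gap}_n(\mathcal F)\to0$.*
4. *Fairness-aware learning is possible: $\mathrm{Reg}_n(\mathcal F)\to0$.*

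*If these conditions fail, then for all large $n$ both quantities exceed a positive constant that depends only on $\phi$.*

## 7 Conclusions

We characterized the hypothesis classes for which fairness generalizes. The characterization does not depend on the divergence or on the sizes of the alphabets, and it holds for all algorithms that select from the class. We also determined the best and worst rates at a given large dimension.

The results concern additive guarantees for deterministic hypotheses. We have not characterized multiplicative guarantees of the form $D_\phi\le CD_{\phi,n}+o(1)$, or treated randomized predictors. We have also not determined where an individual class lies within the logarithmic range.

## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.

[2] A. Antos, I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 2001.

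[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] T. Calders, S. Verwer. Three naive Bayes approaches for discrimination-free classification. *Data Mining and Knowledge Discovery*, 2010.

[5] A. Cotter et al. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. ICML, 2019.

[6] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

[7] K. Fukuchi, J. Sakuma. Fairness-aware learning with restriction of universal dependency using $f$-divergences. arXiv:1506.07721, 2015.

[8] X. Gitiaux, H. Rangwala. Learning smooth and fair representations. AISTATS, 2021.

[9] D. Haussler, P. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*, 1995.

[10] N. Jovanović, M. Balunović, D. Dimitrov, M. Vechev. FARE: Provably fair representation learning with practical certificates. ICML, 2023.

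[11] T. Kamishima, S. Akaho, H. Asoh, J. Sakuma. Fairness-aware classifier with prejudice remover regularizer. ECML PKDD, 2012.

[12] S. Kushagra, S. Ben-David, I. Ilyas. Semi-supervised clustering for de-duplication. AISTATS, 2019.

[13] F. Liese, I. Vajda. On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*, 2006.

[14] R. Livni, Y. Mansour. Graph-based discriminators: Sample complexity and expressiveness. NeurIPS, 2019.

[15] G. Lugosi, A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 1996.

[16] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 1972.

[17] J. Silva, S. Narayanan. Nonproduct data-dependent partitions for mutual information estimation: Strong consistency and applications. *IEEE Transactions on Signal Processing*, 2010.

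[18] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.

[19] B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT, 2017.

[20] A. Zamani, P. Sadeghi, M. Skoglund. Information-theoretic generalization for adaptive learning under privacy and fairness constraints. arXiv:2611.30867, 2026.

[21] R. Zemel, Y. Wu, K. Swersky, T. Pitassi, C. Dwork. Learning fair representations. ICML, 2013.

## A Proofs

We use two standard results.

- **Sauer's lemma** [16]. A class of VC dimension $d$ has at most $\sum_{i\le d}\binom Ni\le(N+1)^d$ traces on $N$ points.
- **Bounded differences** [3]. Suppose that changing one of $n$ independent arguments changes $Z$ by at most $b$. Then $\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le n\lambda^2b^2/8$ for all $\lambda$. Hence $Z\le\mathbb EZ+b\sqrt{nt/2}$ with probability at least $1-e^{-t}$.

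### A.1 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* A partition of $2n$ points is determined by which of their fewer than $2n^2$ pairs it merges. Sauer's lemma gives $\Pi\le(2n^2)^d$.

Let $\hat P_f$, $\hat Q_f$, $\hat H_\gamma$ and $\hat D^J$ denote empirical versions. Since $\hat H_\gamma\ge0$, we have $\hat D^J\le D_{\phi,n}$.

Replacing one observation changes $\hat P_f$ by at most $2/n$, and $\hat Q_f$ by at most $4/n$, in $\ell_1$. It therefore changes $\hat H_\gamma(f)$ by at most $(4+2\gamma)/n$, and $\hat D^J(f)$ by at most $4\kappa/n$.

Next, we have
$$\int\min\{dQ,\gamma\,dP\}=\inf_A\,[Q(A)+\gamma P(A^c)],\qquad \mathbb E\hat Q_f=\Big(1-\frac1n\Big)Q_f+\frac1nP_f .$$
Moving the expectation inside the infimum gives $\mathbb E\hat H_\gamma(f)\ge H_\gamma(f)-1/n$. Hence $D^J(f)\le\mathbb E\hat D^J(f)+\kappa/n$. If $\tilde D^J$ is computed from an independent sample, then
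$$\mathbb E\sup_f\big(D^J(f)-\hat D^J(f)\big)\le\frac\kappa n+\mathbb E\sup_f\big(\tilde D^J(f)-\hat D^J(f)\big).$$

Condition on the $2n$ observations. For each $i$, independently swap the $i$th observations of the two samples with probability $1/2$. This preserves their joint law.

For each $f$, the difference $\tilde D^J(f)-\hat D^J(f)$ changes sign when all swaps are reversed, so it has mean zero. One swap changes it by at most $8\kappa/n$. It is therefore sub-Gaussian with variance proxy $16\kappa^2/n$.

The difference depends on $f$ only through the partition of the $2n$ inputs. The supremum is thus a maximum of at most $\Pi$ such variables, and its mean is at most $\kappa\sqrt{32\ln\Pi/n}$. This proves the bound in expectation.

Finally, $\sup_f(D^J(f)-\hat D^J(f))$ has bounded differences $4\kappa/n$, which gives the tail bound. ∎

*Proof of Corollary 1.* Here $D_{\phi,n}=\hat D^J$. By bounded differences, $f^\circ$ is feasible with probability at least $1-e^{-t}$. In that case $R_n(f_n)\le R_n(f^\circ)$, which gives the risk bound. The dependency bound is Theorem 1. ∎

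### A.2 Two Lemmas for the Lower Bounds

From now on, $V\in\{\pm1\}$ and $\phi$ is admissible. The letter $C$ denotes constants that depend only on $\phi$. Put
$$\psi(z;y)=\sum_{v=\pm1}\frac{1+vz}{2}\,\phi\Big(\frac{1+vy}{1+vz}\Big),\qquad\psi(z)=\psi(z;0),$$
extended continuously to $z=\pm1$. Suppose that $f$ has cells $B$ with masses $\mu_B$ and means $\zeta_B=\mathbb E[V\mid X\in B]$. Then
$$D_\phi(f)=\sum_B\mu_B\,\psi(\zeta_B;\mathbb EV).$$

The function $\psi$ is convex, even and bounded on $[-1,1]$, with $\psi(0)=0$. Since $\phi$ is not affine near $1$, we have $\psi(z)>0$ for $z\ne0$.

Let $\psi'$ be its right derivative. It is nondecreasing, positive for $z>0$, and negative for $z<0$. Define
$$L=\max\Big\{1,\sup_{|z|\le3/4}|\psi'(z)|\Big\},\qquad\omega(z,w)=\psi'(z+w)-\psi'(z-w).$$

**Lemma 1.** *Suppose that $y=\mathbb EV$ satisfies $|y|\le1/4$, and that $f$ has $q$ cells of positive mass. Choose any $z_B\in[-1/2,1/2]$ and put*
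$$\Lambda=\sum_B\mu_B\big[\psi(z_B)+\psi'(z_B)(\zeta_B-z_B)\big],\qquad\sigma^2=\sum_B\mu_B(\zeta_B-z_B)^2+\frac qn .$$
*Then $D_\phi(f)\ge\Lambda-C|y|$. Moreover, for every $w\in(0,1/4]$,*
$$\bar D_{\phi,n}(f)\le\Lambda+\sigma\Big(\sum_B\mu_B\,\omega(z_B,w)^2\Big)^{1/2}+\frac{C\sigma^2}{w}+C\Big(|y|+\frac1{\sqrt n}\Big).$$

*Proof.* The function $\phi$ is Lipschitz on $[1/4,\infty)$. Hence $|\psi(z;y')-\psi(z)|\le C|y'|$ whenever $|y'|\le1/2$ and $|z|\le1$. Convexity now gives the first claim.

Let $\hat\mu_B$, $\hat\zeta_B$ and $\hat y$ be the empirical quantities, with empty cells contributing zero. The event $|\hat y|>1/2$ has probability at most $2e^{-n/32}$. All empirical probability ratios are at least $1/n$, so admissibility bounds $D_{\phi,n}(f)$ by a polynomial in $n$. Therefore
$$\bar D_{\phi,n}(f)\le\mathbb E\sum_B\hat\mu_B\,\psi(\hat\zeta_B)+C(|y|+n^{-1/2}).$$

For $|z|\le1/2$ and $|z+t|\le1$,
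$$\psi(z+t)-\psi(z)-\psi'(z)t\le|t|\,\omega(z,w)+Ct^2/w.\tag{2}$$
If $|t|\le w$, this follows from the monotonicity of $\psi'$. Otherwise, convexity bounds the left side by $(2\psi(1)+L)|t|\le Ct^2/w$.

Conditioning on the cell counts gives
$$\mathbb E\big[\hat\mu_B(\hat\zeta_B-z_B)\big]=\mu_B(\zeta_B-z_B),\qquad\mathbb E\big[\hat\mu_B(\hat\zeta_B-z_B)^2\big]\le\mu_B(\zeta_B-z_B)^2+\frac1n .$$
Apply (2) with $z=z_B$ and $t=\hat\zeta_B-z_B$, sum with weights $\hat\mu_B$, and use Cauchy–Schwarz. ∎

The next lemma is a standard form of Assouad's argument.

**Lemma 2.** *Let $s$ be uniform on $\{0,1\}^m$, and let $\hat s$ be computed from a random variable $Z$. Then*
$$\frac1m\sum_e\Pr(\hat s_e\ne s_e)\ge\frac12-\sqrt{\frac{I(s;Z)}{2m}} .$$

*Proof.* Pinsker's inequality gives $\Pr(\hat s_e\ne s_e)\ge1/2-\sqrt{I(s_e;Z)/2}$. The bits are independent, so $\sum_eI(s_e;Z)\le I(s;Z)$. Average over $e$ and use the concavity of the square root. ∎

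We also use the fact that the KL divergence from a $\pm1$ variable with mean $a$ to one with mean $b$ is at most their $\chi^2$-divergence, $(a-b)^2/(1-b^2)$.

### A.3 Proof of Theorem 2

Let $m=\min\{d,\lfloor n/K\rfloor\}$, where $K$ is a large constant depending on $\phi$. By choosing $d_0$ after $K$, we may assume that $m$ is as large as needed. Set
$$\rho=10^{-6},\qquad\tau=\frac1{2L}\sqrt{\frac{\rho m}{n}} .$$

**Step 1: the random problem.** Take $m$ shattered pairs $e=\{a_e,b_e\}$. List their endpoints, with repetitions, as $x_1,\dots,x_{2m}$. Let $\mu$ be the uniform distribution on this list, and let $\mathcal X_0$ be its support. Cells are restricted to $\mathcal X_0$, and inner products are in $L^2(\mu)$.

For each $s\in\{0,1\}^m$, choose $f_s\in\mathcal F$ that separates $e$ exactly when $s_e=1$. Draw $s$ uniformly. Draw independent uniform variables on $[-1,1]$: one variable $A_B$ for each cell $B$ of $f_s$, and one variable $U_i$ for each $i\le2m$. Put
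$$W_i=\rho A_B+U_i\qquad\text{for }x_i\in B .$$
For a nonempty $B\subseteq\mathcal X_0$, let $W(B)$ be the average of the $W_i$ with $x_i\in B$, and define
$$z(B)=\frac{W(B)-W(\mathcal X_0)}{10}.$$
Then $|z(B)|\le1/4$. The function $x\mapsto z(\{x\})$ has mean zero under $\mu$, and its average on $B$ is $z(B)$. For $B\ne\mathcal X_0$,
$$z(B)=\frac{1-\mu(B)}{10}\big(W(B)-W(\mathcal X_0\setminus B)\big).\tag{3}$$

For any $f\in\mathcal F$, take the function equal to $\psi'(z(B))$ on each cell $B$ of $f$, and subtract its $\mu$-mean. Call the result $g_f$. It satisfies $|g_f|\le2L$.

Put $T=g_{f_s}$. Define the distribution and the risk by
$$X\sim\mu,\qquad\mathbb E[V\mid X=x]=z(\{x\})-\tau T(x),$$
$$R(f)=\frac\tau2\|g_f\|^2-\sum_{B\text{ cell of }f}\mu(B)\,\psi(z(B)).$$
We have $\mathbb EV=0$ and $|\mathbb E[V\mid X]|\le1/2$. All probability ratios therefore lie in $[2/3,2]$, so the distribution belongs to $\mathcal P$.

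The risk depends on $W$ alone. For fixed $W$, only finitely many distributions and partitions of $\mathcal X_0$ are involved, so a Bayes rule can be chosen measurably in $W$. It thus suffices to bound from below the average regret of an algorithm that sees $W$ and the sample $S$.

**Step 2: low regret requires estimating $T$.** Apply Lemma 1 with $z_B=z(B)$. Since $T$ has mean zero, every $f$ satisfies
$$R(f)+\Lambda=\frac\tau2\|g_f\|^2-\tau\langle g_f,T\rangle=\frac\tau2\|g_f-T\|^2-\frac\tau2\|T\|^2 .$$
Use the first claim of the lemma for $\hat f$, and the second for the comparator $f_s$. For $f_s$, we have $\sigma^2\le4L^2\tau^2+2m/n\le C\tau^2$. The average regret is therefore at least
$$\frac\tau2\,\mathbb E\|g_{\hat f}-T\|^2-C\tau\Big(\mathbb E\sum_B\mu(B)\,\omega(z(B),w)^2\Big)^{1/2}-\frac{C\tau^2}{w}-\frac C{\sqrt n},\tag{4}$$
where the sum is over the cells of $f_s$.

Condition on $s$. If $\mu(B)\le7/8$, then (3) and the uniform variable $A_B$ show that $z(B)$ has density at most $40/\rho$. On $[-1/4,1/4]$, we have $0\le\omega(z,w)\le2L$ and $\int\omega(z,w)\,dz\le4Lw$. Hence $\mathbb E[\omega(z(B),w)^2\mid s]\le Cw$.

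If some cell has mass above $7/8$, then fewer than $m/4$ pairs are separated, because each separated pair has an endpoint outside that cell. By Hoeffding's inequality, this has probability at most $e^{-m/8}$.

Take $w=\sqrt\tau$, and note that $n^{-1/2}\le C\tau/\sqrt m$. Then (4) is at least
$$\frac\tau2\,\mathbb E\|g_{\hat f}-T\|^2-C\tau\big(\tau^{1/4}+m^{-1/2}\big).\tag{5}$$

**Step 3: $T$ reveals separated pairs.** Put
$$c_0=\tfrac12\big(\psi'(\rho/200)-\psi'(-\rho/200)\big)>0 .$$
If $s_e=0$, then $T(a_e)=T(b_e)$. We claim that if $s_e=1$, then
$$\Pr\big(|T(a_e)-T(b_e)|\ge c_0\ \big|\ s\big)\ge1/100.\tag{6}$$

Let $B$ and $B'$ be the two cells containing the endpoints, named so that $\mu(B)\le1/2$. Put $u=W(B)$ and $u'=W(\mathcal X_0\setminus B)$. Given $s$, the variable $u$ is independent of all $W_i$ with $x_i\notin B$.

For large $m$, the variable $u'$ has mean zero and variance at most $\rho^2/3+1/(3m)\le0.35\rho^2$. By Chebyshev's inequality, $|u'|\le0.8\rho$ with probability at least $0.45$. Fix values of the $W_i$ outside $B$ for which this holds.

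As $u$ increases, $z(B)$ increases and $z(B')$ decreases. Thus
$$\Delta(u)=\psi'(z(B))-\psi'(z(B'))$$
is nondecreasing. By (3), we have $z(B)\ge\rho/200$ at $u=0.9\rho$, and $z(B)\le-\rho/200$ at $u=-0.9\rho$. Hence $\Delta(0.9\rho)-\Delta(-0.9\rho)\ge2c_0$.

It follows that $|\Delta(u)|\ge c_0$ throughout at least one of the events $\{u\ge0.9\rho\}$ and $\{u\le-0.9\rho\}$. The variable $u$ is $\rho A_B$ plus independent symmetric noise, so each event has probability at least $\frac1{20}\cdot\frac12$. Since $|\Delta(u)|=|T(a_e)-T(b_e)|$ and $0.45/40>1/100$, this proves (6).

**Step 4: the learner cannot identify the separated pairs.** Each $W_i$ lies in an interval of length $2+2\rho$. Given $s$ and the $A_B$, the $W_i$ are independent and uniform on intervals of length $2$. Comparing differential entropies gives
$$I(s;W)\le2m\ln(1+\rho)\le2m\rho .$$
Given $W$, compare the sampling distribution with the one obtained by dropping the term $\tau T$, which does not depend on $s$. This gives
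$$I(s;S\mid W)\le\frac{4nL^2\tau^2}{1-1/16}\le2m\rho .$$
By Lemma 2, every guess of $s$ from $(W,S)$ and independent randomness has average bit error at least $1/2-\sqrt{2\rho}\ge0.498$.

Guess $\hat s_e=1$ exactly when $|g_{\hat f}(a_e)-g_{\hat f}(b_e)|\ge c_0/2$. Put $\xi=g_{\hat f}-T$, and let $E_e$ be the event $|\xi(a_e)-\xi(b_e)|\ge c_0/2$.

Outside $E_e$, the guess is correct if $s_e=0$. It is also correct if $s_e=1$ and the event in (6) occurs. Thus $\Pr(\hat s_e\ne s_e)\le0.495+\Pr(E_e)$, and so $\frac1m\sum_e\Pr(E_e)\ge0.003$.

On the other hand,
$$\frac1m\sum_e\big(\xi(a_e)-\xi(b_e)\big)^2\le\frac2m\sum_{i=1}^{2m}\xi(x_i)^2=4\|\xi\|^2 .$$
Therefore $\mathbb E\|\xi\|^2\ge0.003\,c_0^2/16\ge c_0^2/6000$.

For sufficiently large $K$ and $m$, the bound (5) is now at least $\tau c_0^2/24000$. Since $\tau\ge c'\min\{1,\sqrt{d/n}\}$ for a constant $c'>0$ depending only on $\phi$, the theorem follows. ∎

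### A.4 Proof of Theorem 3

**The class.** Let $N\ge55$ be a multiple of $k$, where $k\le\frac12d\ln N$. Take $3N$ points $a_i,b_i^+,b_i^-$, for $i\le N$. Split the indices into $k$ equal groups, and let $j(i)$ be the group of $i$.

For each $\theta\in\{\pm1\}^k$, draw an independent uniform permutation $\pi_\theta$ of the indices. The hypothesis $f_\theta$ merges $a_i$ with $b^{\theta_{j(i)}}_{\pi_\theta(i)}$ for every $i$, and merges nothing else.

Suppose that $d+1$ pairs are shattered. Each is one of the $2N^2$ pairs joining an $a$ to a $b$. For each of their $d+1$ subsets of size $d$, a different $\theta$ merges that subset.

A fixed $\theta$ merges $d$ fixed distinct pairs with probability at most $(e/N)^d$. Indeed, the probability is either zero or $1/(N(N-1)\cdots(N-d+1))$. A union bound shows that some $d+1$ pairs are shattered with probability at most
$$\big[2N^2\cdot2^k(e/N)^d\big]^{d+1}<1 .$$
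The last inequality follows from $\ln N\ge4$, $d\ge8$ and $k\le\frac12d\ln N$. Fix permutations for which none of the events in this union bound occurs.

Let $\mathcal F_d$ be the union of these classes over all allowed $(k,N)$, placed on disjoint domains. Each hypothesis has singleton cells outside its own domain. A nonempty shattered set is merged entirely by some hypothesis, so it lies in one domain. Its nonempty subsets can be merged only by hypotheses of that domain. Hence the collision dimension of $\mathcal F_d$ is at most $d$.

**The distribution.** Let $\lambda>0$ be a small constant depending on $\phi$, and put
$$k=\min\big\{\lfloor d\ln n/8\rfloor,\lfloor\lambda^3n\rfloor\big\},\qquad\tau=\tfrac12\sqrt{k/n}.$$
Let $N$ be the largest multiple of $k$ not exceeding $\lambda k^{2/3}n^{1/3}$. This bound is at least $k$, so $N$ is at least half of it. For large $n$, we get $N\ge\max\{55,n^{1/4}\}$, and the pair $(k,N)$ is allowed. Also, $k\to\infty$ as $n\to\infty$, uniformly in $d\ge8$.

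A monotone function is differentiable almost everywhere. We may thus choose $z_0\in(0,1/4)$ such that $\psi'$ is differentiable at $\pm z_0$ and $\pm2z_0$. At these four points, $\omega(\cdot,w)\le Cw$ for all $w\le1/4$. Moreover, $\psi'(z_0)=-\psi'(-z_0)>0$.

Take $R=0$, and draw $h$ uniformly from $\{\pm1\}^k$. Let $X$ be uniform on the $3N$ points, with
$$\mathbb E[V\mid X=b_i^\pm]=\pm2z_0,\qquad\mathbb E[V\mid X=a_i]=-\tau h_{j(i)} .$$
Then $y=\mathbb E[V\mid h]$ satisfies $|y|\le\tau/3$ and $\mathbb E|y|\le\tau/\sqrt k$. All probability ratios lie in $[1/2,3]$.

A hypothesis from another domain is injective on the support. By data processing, its dependency is at least that of any $f_\theta$. We may therefore assume that the learner outputs some $f_{\hat\theta}$.

**The regret.** Apply Lemma 1 to $f_\theta$. Use the reference point $\theta_{j(i)}z_0$ for the cell of $a_i$, and $\pm2z_0$ for the unmerged points $b^\pm$. Since $\psi$ is even,
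$$\Lambda(\theta)=\frac23\psi(z_0)+\frac13\psi(2z_0)-\frac{\tau\psi'(z_0)}{3}\cdot\frac1k\sum_j\theta_jh_j .$$

Comparison with $\tau=0$ gives $I(h;S)\le n\tau^2/3=k/12$. By Lemma 2, the average bit error of $\hat\theta$ is at least $1/4$. Hence
$$\mathbb E\big[\Lambda(\hat\theta)-\Lambda(h)\big]\ge\tau\psi'(z_0)/6 .$$

The comparator $f_h$ has $2N$ cells. Our choices of $k$ and $N$ give
$$\sigma^2\le\tau^2+2N/n\le C\lambda\tau^{4/3}.$$
For small $\lambda$, we may take $w=\sqrt\sigma$ in Lemma 1. Its two terms involving $\sigma$ then total at most $C\sigma^{3/2}\le C\lambda^{3/4}\tau$.

The average regret is consequently at least
$$\tau\Big(\frac{\psi'(z_0)}6-C\lambda^{3/4}-\frac C{\sqrt k}\Big).$$
Choose $\lambda$ small and then $n_0$ large. For $n\ge n_0$, the bracket is at least $\psi'(z_0)/12$. Finally, $\tau\ge c'\min\{1,\sqrt{d\ln n/n}\}$ for a constant $c'>0$ depending only on $\phi$. ∎

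### A.5 Proof of Proposition 1

Both structures are shattered sets of pairs, which proves one direction.

Conversely, suppose that $d=\infty$ and that every free cell has size at most $k_0$. The family of all cells then has VC dimension at most $k_0+1$. Indeed, if it shattered $k_0+2$ points, fixing one of them as $x_0$ would give a larger free cell.

Every shattered set of pairs is a graph of maximum degree at most $k_0$. It therefore contains a matching with at least a $1/(2k_0)$ fraction of its edges. Hence there are shattered sets of $N$ disjoint pairs for arbitrarily large $N$.

Choose one witness hypothesis for each of the $2^N$ patterns, and restrict the witnesses to the $2N$ endpoints. Call a cell *large* if it contains more than $\sqrt N$ of these points.

A witness has fewer than $2\sqrt N$ large cells. By Sauer's lemma, each is one of at most $(2N+1)^{k_0+1}$ sets. The collection of large cells thus takes only $2^{o(N)}$ values, and $2^{N-o(N)}$ witnesses share the same collection.

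By Sauer's lemma again, these witnesses shatter $N'\ge N/3$ of the pairs when $N$ is large. None of these pairs meets a large cell, since such a pair would have the same status for all of the witnesses.

Fix $k$. Choose a uniform pattern on the $N'$ pairs and a witness for it from this subfamily. Independently, choose $k$ of the $N'$ pairs uniformly. Each of their points shares its cell with at most $\sqrt N$ others. The probability that points from two different chosen pairs are merged is therefore at most
$$\frac{k^2\sqrt N}{N'-1},$$
which is below $2^{-k}$ for large $N$.

Fix a choice of $k$ pairs for which this probability, over the pattern alone, is below $2^{-k}$. Each of the $2^k$ patterns on these pairs has probability exactly $2^{-k}$. Each therefore has a witness with no additional merges, and the $k$ pairs form a free matching. ∎
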